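# Triplet Queries Can Exploit Only Four Derivatives of a Distance Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how smoothness affects the number of triplet queries ("Is $x$ closer to $y$ or to $z$?") needed to learn a distance function on $[0,1]^p$, $p\ge2$. With $s$ bounded derivatives, an $\omega$-additive approximation takes $\omega^{-2p/\min(s,4)+o(1)}$ queries. Up to four derivatives, comparisons therefore achieve the same exponent as numerical evaluations of the distance. Further derivatives do not improve it. The exponent for $(1+\omega)$-multiplicative approximation saturates at the same point. The cause is asymmetry: for symmetric distance functions, the additive exponent is within an absolute constant factor of $1+p/s$, so enough smoothness makes it independent of the dimension.

## 1 Introduction

A system that adapts to a user must learn which objects that user finds similar. Model this by a distance function $d$ on a space $\mathcal X$. People compare more reliably than they score, so the interaction proceeds in rounds:

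- the learner names an *anchor* $x$ and two other points $y,z$;
- the user reports the sign of $d(x,y)-d(x,z)$.

Kumar and Dasgupta (2024) asked how many rounds are needed when $d$ is smooth but has no parametric form. They proposed two goals. An *additive* approximation orders correctly every triplet whose two distances differ by more than $\omega$. A *multiplicative* approximation does so whenever their ratio exceeds $1+\omega$. They gave upper bounds for both by sorting a cover of $\mathcal X$. Their work leaves open the optimal rates and the value of additional smoothness.

There is a natural guess. If $d$ has $s$ derivatives on $[0,1]^p\times[0,1]^p$ and the user reports numbers, interpolation needs about $\omega^{-2p/s}$ of them. A comparison, however, supplies no number to interpolate. Applying a different increasing function to each $d(x,\cdot)$ changes no answer. We show that the guess is right for $s\le4$ and wrong for every $s>4$.

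**Informal theorem 1.** For $p\ge2$ and $s\ge1$, additive approximation has query complexity $\omega^{-2p/\min(s,4)+o(1)}$.

The obstruction is simple. An infinitely smooth distance can answer every query exactly as the Euclidean distance does, except at anchors in an unknown ball of radius about $\sqrt\omega$. Finding the ball takes $\omega^{-p/2}$ queries. Most of our work goes into proving that no obstruction is worse, with no assumption of convexity, monotonicity or nonvanishing gradients.

**Informal theorem 2.** If $s>2$ and $d(x,y)$ is at least a constant times $\|x-y\|^2$, multiplicative approximation has query complexity $\omega^{-p/(\min(s,4)-2)+o(1)}$.

The hidden ball requires an asymmetric distance.

**Informal theorem 3.** For symmetric distance functions with $s\ge2$, the exponent of $1/\omega$ for additive approximation lies between $\max(2p/s,\,1/3)$ and $4p/s+4$.

The main tool is a compression procedure. Using comparisons alone, it expresses the values of $d$ as known linear functions of far fewer unknowns.

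## 2 Related Work

**Learning a distance function.** Learning Mahalanobis distances from triplets has been studied by Schultz and Joachims (2003) and Mason et al. (2017), among others. Our model and both notions of approximation are due to Kumar and Dasgupta (2024). On the cube, their stated bounds under third-order smoothness are $\tilde O(\omega^{-p})$ for additive and $\tilde O(\omega^{-3p})$ for multiplicative approximation. They give no lower bounds. At $s=3$, our exponents are $2p/3$ and $p$.

The hypotheses differ. They require derivatives only near the diagonal, whereas we require them everywhere and in both arguments. They also assume a triangle inequality, and remark that a Hölder condition can replace it. We cannot assume a triangle inequality: together with $d(x,y)\le C\|x-y\|^2$, it forces $d\equiv0$ on a convex domain, as subdividing a segment shows.

**Learning an embedding.** Ordinal embedding recovers a Euclidean configuration from comparisons (Jamieson and Nowak, 2011; Kleindessner and von Luxburg, 2014; Arias-Castro, 2017). It relies on Euclidean rigidity, which general smooth distances lack.

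**Learning from comparisons.** Xu et al. (2020) combine comparisons with numerical labels for nonparametric regression. Scheinberg and Xiong (2026) estimate normals of level sets from comparisons in order to optimize. Hidden sign changes are a familiar obstacle in active learning; see Ben-Eliezer et al. (2022) for polynomial thresholds.

We borrow several tools. Lemma 9 adapts the shallow-cut ellipsoid method (Grötschel et al., 1988), as used for pricing by Cohen et al. (2020). Our determinant arguments are standard for linear bandits (Abbasi-Yadkori et al., 2011; Russo and Van Roy, 2013). The random pivots in Appendix B.3 are in the spirit of inference dimension (Kane et al., 2017). Ranking by counting wins is standard for imprecise comparisons (Ajtai et al., 2016). Section 6 uses Yomdin's (1983) quantitative Sard theorem.

## 3 Preliminaries

Throughout, $\mathcal X=[0,1]^p$ with $p\ge2$. A *distance function* is a map $d:\mathcal X^2\to[0,\infty)$ with $d(x,x)=0$. The *gap* of a triplet $\tau=(x,y,z)$ is
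$$F(\tau)=d(x,y)-d(x,z).$$
A query returns the *label* $\operatorname{sign}F(\tau)\in\{-1,0,1\}$.

**Definition 1 (smooth distance functions).** For real $s\ge1$, let $k=\lceil s\rceil-1$. The class $\mathcal M_s$ contains the distance functions whose partial derivatives of orders $0,\dots,k$ are bounded by $1$, and whose derivatives of order $k$ are $(s-k)$-Hölder with constant $1$. The subclass $\mathcal M_{s,\mu}$ requires $d(x,y)\ge\mu\|x-y\|^2$. The subclass $\mathcal M_s^{\rm sym}$ requires $d(x,y)=d(y,x)$.

**Definition 2 (approximation).** A distance function $d'$ is an *$\omega$-additive approximation* of $d$ if it gives the same label to every triplet with $|F|>\omega$. It is a *$(1+\omega)$-multiplicative approximation* if it does so whenever $d(x,y)>(1+\omega)d(x,z)$.

Let $Q^+(\mathcal M,\omega)$ and $Q^\times(\mathcal M,\omega)$ be the smallest query budgets with which a randomized adaptive learner attains these goals with probability at least $2/3$, for every $d\in\mathcal M$. We count queries and do not bound computation. All bounds are for sufficiently small $\omega$. Constants may depend on the other fixed parameters, including $p$ and $s$.

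It is enough to predict labels, without enforcing transitivity. Call a rule $\pi:\mathcal X^3\to\{-1,0,1\}$ *reliable* on $(x,y,z)$ if $\pi(x,y,z)=1$ and $\pi(x,z,y)\ne1$.

**Lemma 3.** *Let $d$ be continuous. A rule that is reliable whenever $F>\omega$ yields a $2\omega$-additive approximation. A rule that is reliable whenever $d(x,y)>(1+\omega)d(x,z)$ yields a $(1+\omega)^2$-multiplicative approximation.*

**Proof.** Take a dense sequence $v_1,v_2,\dots$ in $\mathcal X$. Set $d'(x,x)=0$ and, for $y\ne x$,
$$d'(x,y)=1+\sum_i2^{-i}\,\mathbf 1[\pi(x,y,v_i)=1].$$
Suppose $F(x,y,z)>2\omega$. Any $v_i$ counted for $z$ satisfies $d(x,v_i)\le d(x,z)+\omega$, so it is also counted for $y$. By continuity, some $v_i$ satisfies $d(x,z)+\omega<d(x,v_i)<d(x,y)-\omega$. It is counted only for $y$. Hence $d'(x,y)>d'(x,z)$. The multiplicative case is the same with ratios. ∎

**Parameters.** Fix a small $\delta>0$. The working precision $\eta$ is a power of $1/2$, and
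$$L=\log(1/\eta),\qquad b=\lceil\eta^{-\delta}\rceil,\qquad\kappa=b^6\eta .$$
We take $\eta$ small enough that every factor $CL^{C}$ arising below is at most $\sqrt b$.

Divide $\mathcal X$ into closed *cells* of side $h\ge\eta$, where $1/h$ is an integer. For a pair $u=(x,y)$, let $e(u)\in\mathbb R^m$ list the monomials of degree at most $k$. Call $d$ *$h$-regular* if it is $C$-Lipschitz and, for all cells $X,B$, some $\theta_{X,B}$ of norm at most $C$ satisfies
$$|d(u)-\langle\theta_{X,B},e(u)\rangle|\le C\eta\qquad(u\in X\times B).\tag{1}$$
By Taylor's theorem, every $d\in\mathcal M_s$ is $h$-regular for $h=1/\lceil\eta^{-1/s}\rceil$.

## 4 Additive approximation of a smooth distance function

The learner first compresses the unknowns, then locates the triplets where the label appears to change, and finally checks for changes it has missed.

### 4.1 Compressing a smooth distance function

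Fix a cell $X$ of anchors. A *chart* $\mathcal A$ is a set of cells, and $\theta_{\mathcal A}$ is the concatenation of the vectors $\theta_{X,B}$ for $B\in\mathcal A$. The chart *represents* a pair $u\in X\times\mathcal X$ if the learner knows a vector $a(u)$ with
$$\|a(u)\|\le b^2,\qquad |d(u)-\langle a(u),\theta_{\mathcal A}\rangle|\le b^2\eta .$$
The vector $\theta_{\mathcal A}$ remains unknown. Trivially, $h^{-p}$ charts represent all pairs, but we could not afford to compare every two of them. About $1/h$ charts turn out to suffice.

**Theorem 4.** *Let $d$ be $h$-regular. With $O(b^3h^{-2p})$ queries and probability at least $1-e^{-\sqrt b}$, the learner finds, for each cell $X$, a family of $O(b/h)$ charts of $O(b)$ cells each that together represent all of $X\times\mathcal X$.*

**Proof outline.** Compare a cell against a few pivots on a segment leaving the anchor. Each tie gives a linear relation. The pairs not determined by these relations form a semialgebraic set with boundedly many components. Each component either produces a new tie or is passed to one shorter segment. A Ramsey argument shows that a few random segments are enough, although the farthest point varies with the anchor. The proof is in Appendix B. ∎

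### 4.2 A rule with certified ties

Let $\mathcal G_r=\mathcal X\cap(r\mathbb Z)^p$ and $\mathcal G=\mathcal G_\eta$. Two grid points, or two grid triplets, are *adjacent* if they differ by $\eta$ in a single coordinate. A *walk* moves between adjacent elements.

**Theorem 5.** *Given the charts of Theorem 4, the learner can maintain a rule $\sigma:\mathcal G^3\to\{-1,0,1\}$. At any time, given a set $S$ of grid triplets with known labels, it can* settle *the rule so that the following hold.*

- **(P1)** *$\sigma(x,y,y)=0$, $\sigma(x,y,x)\ge0$, and $\sigma(x,y,z)\sigma(x,z,y)\le0$. Every nonzero value on $S$ is the true label.*
- **(P2)** *If $\sigma(\tau)=0$, then $|F(\tau)|\le\kappa/2$, and $\sigma(\tau)$ remains $0$ thereafter.*
- **(P3)** *$\sigma$ is constant along any walk of triplets on which it does not vanish.*
- **(P4)** *Suppose $\sigma(x,v,v')=0$ or $\sigma(x,v',v)=0$. Let $\tau$ have anchor $x$, and obtain $\tau'$ by replacing $v$ with $v'$ in its second or third position. If $|F(\tau)|>\kappa$, then $\sigma(\tau')=\sigma(\tau)$.*

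*All settlings together use at most $b^5h^{-p-2}\le b^5h^{-2p}$ queries.*

**Proof outline.** Run an ellipsoid predictor for each pair of charts. Each violated property exposes a wrong prediction at the cost of one query, and each predictor can be wrong only a few times. The proof is in Appendix C. ∎

### 4.3 Learning a smooth distance up to additive approximation

A settled rule can still be wrong on a whole component of $\{F>\kappa\}$. Algorithm 1 excludes this by sorting many points at a few anchors and a few points at many anchors.

Let $\lambda_j=\min(1,b^j\eta)$, and let $J\le\lceil1/\delta\rceil$ be the first index with $\lambda_J=1$. Let $r_j$ be the largest power of $1/2$ not exceeding
$$\eta^{1/s}\quad\text{if }s\le2,\qquad\qquad(\eta/\lambda_j)^{1/\alpha}\quad\text{if }s>2,\text{ where }\alpha=\min(s-1,2).$$

> **Algorithm 1.**
> 1. Compress $d$ and settle $\sigma$ with $S=\emptyset$.
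> 2. For each $x\in\mathcal G$, find a walk $\Gamma_x$ of $O(L/\eta)$ steps such that every $y\in\mathcal G$ has some $y'\in\Gamma_x$ with $\sigma(x,y,y')=0$.
> 3. For $1\le j\le J$ and $x\in\mathcal G_{r_j}$, mark every $b^{j-1}$-th point of $\Gamma_x$. Sort the marked points by distance from $x$, and add all resulting labels to $S$.
> 4. Settle $\sigma$ again. Extend it to $\mathcal X^3$ by rounding and apply Lemma 3.

**Theorem 6.** *Let $p\ge2$, $s\ge1$ and $\gamma=2p/\min(s,4)$. For every $\varepsilon>0$,*
$$c\,\omega^{-\gamma}\le Q^+(\mathcal M_s,\omega)\le C\,\omega^{-\gamma-\varepsilon}.$$

**Proof outline.** Suppose $\sigma$ is correct on significant gaps whenever $\|y-z\|_\infty\le\lambda_{j-1}$. At an anchor in $\mathcal G_{r_j}$, the sorted points then force correctness for all $y,z$. If $\|y-z\|_\infty\le\lambda_j$, the gap is nearly affine in the anchor at scale $r_j$. An error at any anchor could therefore be moved to an anchor in $\mathcal G_{r_j}$, where there is none. This completes an induction on $j$. The lower and upper bounds are proved in Appendices A and D. ∎

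The hard instances giving $\omega^{-p/2}$ have derivatives of every order bounded independently of $\omega$. Thus infinite smoothness does not help either.

## 5 Multiplicative approximation of a smooth distance function

Multiplicative approximation also constrains arbitrarily small distances. Near the diagonal, a distance in $\mathcal M_{s,\mu}$ increases along rays from the anchor, so no sign change can hide there. Theorems 4 and 5 can then be applied scale by scale.

**Theorem 7.** *Let $p\ge2$, $s>2$ and $\gamma'=p/(\min(s,4)-2)$. There is $\mu_0=\mu_0(p,s)>0$ such that, for $0<\mu\le\mu_0$ and every $\varepsilon>0$,*
$$c\,\omega^{-\gamma'}\le Q^\times(\mathcal M_{s,\mu},\omega)\le C\,\omega^{-\gamma'-\varepsilon}.$$

**Proof outline.** For $s\le4$, triplets of diameter about $\rho$ cost about $\rho^{-p}(\rho^{s-2}/\omega)^{2p/s}$ queries. Below $\rho=\omega^{1/(s-2)}$, one polynomial per cube handles all remaining scales. See Appendices A and E. ∎

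## 6 Learning a symmetric distance function

For $s\le4$, the hard instances for Theorem 6 are symmetric, so symmetry does not improve the exponent. For large $s$, it removes the dependence on $p$.

**Theorem 8.** *For $p\ge2$ and $s\ge2$,*
$$c\,\omega^{-\max(2p/s,\,1/3)}\le Q^+(\mathcal M_s^{\rm sym},\omega)\le C\,\omega^{-4-4p/s}.$$

**Proof outline.** All functions respecting the certified ties have nearly parallel gradients in $y$. By symmetry, the same holds in $x$. Evaluating these functions jointly therefore gives a map of rank nearly two. On each pair of cells, its image is covered by $O(\omega^{-2})$ balls of radius $\omega$, and one query for each two balls suffices. See Appendices A and F. ∎

For example, when $s\ge4p$, symmetric distances need only $O(\omega^{-5})$ queries, while general distances need $\Omega(\omega^{-p/2})$. We do not determine the exact symmetric exponent for $s>4$.

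## Appendix A. Lower bounds

Suppose a class contains $d_0,d_1,\dots,d_N$ with two properties:

- for each $i\ge1$, no output is acceptable for both $d_0$ and $d_i$;
- each triplet has different labels under $d_0$ and $d_i$ for at most two indices $i$.

Run a learner with $q$ queries on $d_0$. For some $i$, it asks a query distinguishing $d_i$ with probability at most $2q/N$. Otherwise, its runs on $d_0$ and $d_i$ with the same random bits coincide. Success probability $2/3$ on both therefore requires $q\ge N/6$.

We apply this four times, with $d_0(x,y)=c\|x-y\|^2$ and $c=c(p,s)$ small. Let $\psi:\mathbb R^p\to[0,1]$ be smooth, equal to $1$ near the origin, and supported in the ball of radius $1/3$. Write $\psi_a(x)=\psi((x-a)/r)$. The letter $A$ denotes a large constant.

**A.1 A hidden ball of anchors: $\omega^{-p/2}$.** Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi(t)=0$ for $t\le1/4$ and $\chi(t)=1$ for $t\ge1/2$. Put $r^2=4\omega/c$. For $a$ in a $3r$-spaced grid in $[0,1/10]^p$, define
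$$d_a(x,y)=c\int_0^{\|x-y\|^2}\Big[1-\chi(t)+\chi(t)\big(\|x-a\|^2-r^2\big)\Big]\,dt .$$
Derivatives of each order are $O(c)$, uniformly in $a$ and $\omega$. We have $d_a=d_0$ when $\|x-y\|^2\le1/4$, and $d_a\ge c(1/4-pr^2)\ge c/8$ elsewhere. So $d_a\in\mathcal M_{s,\mu_0}$ with $\mu_0=c/(8p)$.

If $\|x-a\|>r$, the integrand is positive, and all labels at anchor $x$ agree with those of $d_0$. At anchor $a$, choose $y,z$ with $\|a-y\|^2=1$ and $\|a-z\|^2=1/2$. The gap is $c/2$ under $d_0$ and $-2\omega$ under $d_a$. There are $\Omega(\omega^{-p/2})$ choices of $a$.

This bound also applies to $Q^\times$: since $d\le1$, a $(1+\omega)$-multiplicative approximation is an $\omega$-additive one.

**A.2 A bump off the diagonal: $\omega^{-2p/s}$.** Put $r=A\omega^{1/s}$. Take $a,a'$ from $r$-spaced grids in $[0.1,0.2]^p$ and $[0.5,0.6]^p$, respectively. Add to $d_0$ the symmetric function
$$4\omega\big[\psi_a(x)\psi_{a'}(y)+\psi_a(y)\psi_{a'}(x)\big].$$
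Its $C^s$ norm is $O(A^{-s})$, and different choices have disjoint supports. As $p\ge2$, there is $z$ with $\|z-a'\|>r$ and $d_0(a,z)=d_0(a,a')+2\omega$. The gap of $(a,z,a')$ changes from $2\omega$ to $-2\omega$. There are $\Omega(r^{-2p})$ choices.

**A.3 A bump on the diagonal: $\omega^{-p/(s-2)}$ for $Q^\times$.** Put $r=A\omega^{1/(s-2)}$. For $a$ in an $r$-spaced grid in $[0,1/2]^p$, add $6c\omega\,\psi_a(x)\psi_a(y)(x_1-y_1)^2$ to $d_0$. Its $C^s$ norm is $O(\omega r^{2-s})=O(A^{2-s})$, and different choices affect disjoint sets of anchors.

For small $t$, take $y=a+te_1$ and $z=a+t\sqrt{1+2\omega}\,e_2$, where $e_1,e_2$ are coordinate vectors. The ratio $d(a,y)/d(a,z)$ changes from $1/(1+2\omega)$ to $(1+6\omega)/(1+2\omega)>1+\omega$. There are $\Omega(r^{-p})$ choices.

**A.4 A hidden symmetric shell: $\omega^{-1/3}$.** Put $cr^3=\omega$. For $t_0$ in a $5r$-spaced grid in $[1/2,1]$, use the distance $c\,G(\|x-y\|^2)$, where
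$$G(t)=\tfrac13\big((t-t_0)^3+t_0^3\big)-r^2t .$$
With $v=t-t_0$ and $v'=t'-t_0$,
$$G(t)-G(t')=(t-t')\big(\tfrac13(v^2+vv'+v'^2)-r^2\big).$$
The last factor is positive unless $|v|,|v'|\le2r$. Thus $G\ge G(0)=0$ on $[0,\infty)$, and each triplet distinguishes at most one $t_0$. At $v=r$, $v'=-r$, the gap changes from $2cr>\omega$ to $-4\omega/3$. There are $\Omega(1/r)$ choices.

These families prove the lower bounds of Theorems 6, 7 and 8. ∎

## Appendix B. Compressing a smooth distance function: proof of Theorem 4

Fix the anchor cell $X$. We use one fact from real algebraic geometry. A subset of $\mathbb R^n$ defined by $j$ polynomial inequalities of degree at most $D$ has at most $C(n,j,D)$ connected components (Basu et al., 2006, Chapter 7).

### B.1 Ties and ledgers

For $w\in\mathcal X$ and $t\in[0,1]$, the *pivot* $w_t$ is the map $x\mapsto(1-t)x+tw$. The function
$$G(x,y)=d(x,y)-d(x,w_t(x))$$
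is $C$-Lipschitz, and its sign at a point costs one query. A *tie with $w_t$* is a pair at which the learner knows that $|G|\le C\eta$.

**Bisection.** Suppose a connected set $W\subset\mathcal X^2$ contains a point known to have $G\le0$ and a point known to have $G\ge0$. Then $O(L)$ queries find a tie in $W$.

To see this, join the points by a shortest chain in $W$ with steps of length at most $\eta$. Nonconsecutive points of this chain are more than $\eta$ apart, so it has $O(\eta^{-2p})$ points. Binary search finds consecutive points with $G\le0$ and $G\ge0$. Either is a tie.

**Ledgers.** A *ledger* for a cell $B$ is a list of ties $u_1,\dots,u_n\in X\times B$, each with its pivot. Define
$$A=\eta^2I+\sum_ie(u_i)e(u_i)^\top,\qquad q(u)=e(u)^\top A^{-1}e(u).$$
Then $q$ is a known nonnegative polynomial of degree at most $2k$, with coefficients $O(\eta^{-2})$. We append a tie $u$ only when $q(u)>1$. Ledgers have two properties.

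**(L1)** *A ledger has $O(L)$ entries.*

Each entry multiplies $\det A$ by $1+q(u)>2$. Bounding the determinant by the trace gives $2^n\eta^{2m}\le\det A\le(1+n)^m$.

**(L2)** *Write $u_i=(x_i,y_i)$, and let $z_i$ be the value of its pivot at $x_i$. A chart whose cells cover $z_1,\dots,z_n$ represents every $u\in X\times B$ with $q(u)\le b^2$.*

Put $c_i=e(u_i)^\top A^{-1}e(u)$ and $v=\eta A^{-1}e(u)$. Then
$$e(u)=\sum_ic_ie(u_i)+\eta v,\qquad\|c\|^2+\|v\|^2=q(u)\le b^2.$$
Let $B_i$ be a cell of the chart containing $z_i$. Applying (1), then the ties, and then (1) again gives
$$d(u)=\sum_ic_i\langle\theta_{X,B_i},e(x_i,z_i)\rangle+O\big(b\eta(1+\sqrt n)\big).$$
By (L1), the error is at most $b^2\eta$ and the coefficient vector has norm at most $b\sqrt{mn}\le b^2$.

### B.2 Searching along one segment

Fix $w$. Divide $[0,1]$ recursively into $b$ equal *children*. Give each resulting interval $I$ a chart $\mathcal A(w,I)$, as follows.

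- If $|I|>h$, take the cells meeting $w_t(X)$ for one of the $b+1$ division points $t$ of $I$.
- If $|I|\le h$, choose a window $[jh,(j+2)h]\cap[0,1]$ containing $I$, with $j$ an integer. Take the cells meeting $w_t(X)$ for some $t$ in that window.

There are $O(1/h)$ distinct charts, each with $O(b)$ cells.

Say that $I=[t,t']$ *brackets* $(x,y)$ if
$$d(x,w_t(x))\le d(x,y)\le d(x,w_{t'}(x)).$$
If $I$ brackets a pair, so does one of its children: take the first child whose right endpoint satisfies the second inequality.

The next procedure takes a connected set $W\subset X\times B$ and a point $u\in W$ known to be bracketed by $I$.

> **Algorithm 2: $\mathrm{Cover}(W,u,I)$.**
> 1. If $|I|\le\eta$, return $u$ as a tie with an endpoint pivot of $I$.
> 2. Open an empty ledger, with polynomial $q$.
> 3. For each component $W'$ of $W\cap\{q>1\}$, pick $u'\in W'$ and compare it with the $b+1$ division pivots of $I$.
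>    - If $I$ does not bracket $u'$, bisect between $u$ and $u'$ in $W$. Return the resulting tie with an endpoint pivot of $I$.
>    - Otherwise call $\mathrm{Cover}(W',u',I')$, where $I'$ is a child bracketing $u'$. If it returns a tie, append that tie to the ledger and restart Step 3.
> 4. Return "done".

**Claim.** *The call either returns a tie in $W$ with an endpoint pivot of $I$, or returns "done" with all of $W$ represented. If $W$ is a component of $\{q_0>1\}\subset X\times B$ for a ledger polynomial $q_0$, and $I=[0,1]$, it uses at most $b^2$ queries.*

We argue by induction from the shortest intervals. Step 1 is valid because $d$ is Lipschitz. An appended tie lies in $\{q>1\}$, and its pivot is a division pivot of $I$. On reaching Step 4, the points with $q\le1$ are represented by $\mathcal A(w,I)$ through (L2). The remaining points are represented by the recursive calls.

The recursion depth is at most $\lceil1/\delta\rceil$. Hence every set encountered is a component of a set defined by boundedly many inequalities of bounded degree. Each pass of Step 3 therefore treats $O(1)$ components, and by (L1) there are $O(L)$ passes. There are $L^{O(1)}$ calls in all, each making $O(bL)$ queries of its own. This proves the claim.

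### B.3 Choosing the segments

The procedure needs an endpoint $w$ at least as far from the anchor as the point being represented. We show that $b$ endpoints suffice for all but boundedly many cells.

Each cell $B$ keeps a permanent ledger, initially empty, with polynomial $q_B$. A *component of $B$* means a component of $\{u\in X\times B:q_B(u)>1\}$. These ledgers use only the pivots $w_0,w_1$ of the endpoints chosen so far.

Let $\mathcal A_0$ contain $X$ and one cell containing each chosen endpoint. By (L2), it represents all pairs with $q_B\le b^2$.

Call $B$ *alive* if $X\times B$ contains a pair not yet represented. At the start of each round, choose such a pair $(x_B,y_B)$ for every alive cell. Then $q_B(x_B,y_B)>b^2$. Two alive cells $B,B'$ are *linked* if, for some $x\in X$, both of the following hold:

- $(x,y_B)$ and $(x_{B'},y_B)$ lie in one component of $B$;
- $(x,y_{B'})$ and $(x_B,y_{B'})$ lie in one component of $B'$.

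Fix one such *witness* $x$ for each linked unordered pair. None of this requires queries.

**Claim.** *There is a constant $K$ such that any $K$ alive cells include a linked pair.*

Number the cells, and number the components of each. Let $c_i(j)=0$ if $q_i(x_j,y_i)\le1$. Otherwise, let $c_i(j)\ge1$ be the number of the component of cell $i$ containing $(x_j,y_i)$. Color each pair $i<j$ by $(c_i(j),c_j(i))$. The number of colors is bounded.

Let $E(x)\in\mathbb R^{m'}$ list the monomials in $x$ of degree at most $2k$, and put $N=3+\lceil2m'/\delta\rceil$. By Ramsey's theorem, for a large constant $K$ there are $N$ cells whose pairs all have the same color. Renumber them $1,\dots,N$ in order.

If both entries of that color are nonzero, then $c_1(2)=c_1(3)\ne0$ and $c_3(2)=c_3(1)\ne0$. So cells $1$ and $3$ are linked, with witness $x_2$.

Otherwise, after reversing the order if necessary, the polynomials $P_j(x)=q_j(x,y_j)$ satisfy
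$$0\le P_j(x_i)\le1\quad(i<j),\qquad P_j(x_j)>b^2.$$
Write $P_j=\langle\pi_j,E\rangle$, where $\|\pi_j\|=O(\eta^{-2})$, and let $A_j=\eta^4I+\sum_{i<j}E(x_i)E(x_i)^\top$. Then $\pi_j^\top A_j\pi_j\le C+N\le b$. Cauchy–Schwarz gives $E(x_j)^\top A_j^{-1}E(x_j)\ge b^3$, so $\det A_{j+1}\ge b^3\det A_j$. Therefore
$$\eta^{-2m'}\le b^{3N}\eta^{4m'}\le\det A_{N+1}\le(1+N)^{m'},$$
which is false for small $\eta$. This proves the claim.

**One round.** If fewer than $2K$ cells are alive, add them to $\mathcal A_0$ and stop. By (1), all pairs are then represented.

Otherwise, choose an alive cell $B'$ uniformly at random, and take $w=y_{B'}$ as a new endpoint. For each $B$ linked to $B'$, with witness $x$, query the sign of
$$G(\cdot)=d(\cdot,y_B)-d(\cdot,y_{B'})$$
at $x_B$, $x_{B'}$ and $x$. We say that $B'$ *helps* $B$ in the following two cases.

1. $G(x_B)\le0$. Since $d(x_B,w_0(x_B))=0$, the interval $[0,1]$ brackets $(x_B,y_B)$. Run Cover on the component of $B$ containing this pair. If it returns a tie, append it to the ledger of $B$.
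2. Case 1 fails and $G(x_{B'})\le0\le G(x)$. Bisect in the component containing $(x_{B'},y_B)$ and $(x,y_B)$. Append the resulting tie with $w_1$ to the ledger of $B$.

In each linked pair, at least one cell would help the other if chosen. Indeed, if Case 1 fails in both directions, then $G(x_B)>0>G(x_{B'})$. Case 2 then applies to $B$ if $G(x)\ge0$, and to $B'$ if $G(x)\le0$.

**Number of rounds.** Each help either extends a ledger or finishes a component that contained an unrepresented pair. By (L1) and the bound on components, a cell is helped at most $H=O(L)$ times.

Suppose $n\ge2K$ cells are alive. By the claim and Turán's theorem, there are at least $\frac n2(\frac nK-1)\ge n^2/(4K)$ linked pairs. A round therefore helps at least $n/(4K)$ cells in expectation.

Let $\Psi$ be the sum, over alive cells, of $H+1$ minus the number of helps received. Set $\Psi=0$ after stopping. Since $\Psi\le(H+1)n$, each round reduces its expectation by a factor of at most $1-1/(4K(H+1))$. The probability of not stopping within $b$ rounds is thus at most
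$$(H+1)h^{-p}\exp\Big(-\frac b{4K(H+1)}\Big).$$
Summed over the $h^{-p}$ anchor cells, this is at most $e^{-\sqrt b}$.

We allow $b$ rounds. For each $X$, they use $O(b^3h^{-p})$ queries and produce $O(b/h)$ charts. The chart $\mathcal A_0$ also has $O(b)$ cells. ∎

## Appendix C. A rule with certified ties

### C.1 A predictor for approximately linear gaps

**Lemma 9.** *Let $0<\nu\le1\le R$. Suppose a function $F$ on any set satisfies $|F(\tau)-\langle a_\tau,\theta\rangle|\le\nu$, where the $a_\tau\in\mathbb R^D$ are known and $\|a_\tau\|,\|\theta\|\le R$. There is a predictor $\pi$, with values in $\{-1,0,1\}$, such that:*

1. *$\pi(\tau)=0$ implies $|F(\tau)|\le16D\nu$.*
2. *It can be corrected at most $32D^2\log(2R^2/\nu)$ times. A correction presents a $\tau$ with $\pi(\tau)\ne0$ and $\pi(\tau)F(\tau)\le\nu$, after which $\pi$ is updated.*

**Proof.** Maintain an ellipsoid containing the ball $U$ of radius $\nu/R$ about $\theta$. Start with the ball of radius $2R$ about $0$. Let $c$ be the current center, and let $w$ be the maximum of $\langle a_\tau,\xi-c\rangle$ over points $\xi$ of the ellipsoid.

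Predict $0$ if $|\langle a_\tau,c\rangle|+w\le15D\nu$. This gives the first property. Otherwise predict the sign of $\langle a_\tau,c\rangle$, taking $+1$ at zero.

Consider a correction, and by symmetry assume $\pi(\tau)=1$. Then $\langle a_\tau,\theta\rangle\le2\nu$, so $0\le\langle a_\tau,c\rangle\le2\nu+w$. It follows that $w>6D\nu$. Every $\xi\in U$ therefore satisfies
$$\langle a_\tau,\xi-c\rangle\le3\nu\le\beta w,\qquad\beta=\frac1{2D}.$$
Change coordinates so that the ellipsoid is the unit ball and this constraint reads $\xi_1\le\beta$. Their intersection lies in
$$\{\xi:\ \|\xi\|^2+\beta(\xi_1+1)(\xi_1-\beta)\le1\},$$
which we take as the new ellipsoid. Completing the square bounds the squared volume ratio by $(1+5\beta^2/4)^D/(1+\beta)\le e^{-\beta/8}$. Each correction thus multiplies the volume by at most $e^{-1/(32D)}$. The volume never falls below that of $U$. ∎

### C.2 Proof of Theorem 5

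Assign each grid anchor to one cell $X$, and each grid pair to one chart representing it. Group the triplets $(x,y,z)$ by $X$ and by the charts of $(x,y)$ and $(x,z)$. There are $O(b^2h^{-p-2})$ groups.

In each group, Lemma 9 applies with $a_\tau=(a(x,y),-a(x,z))$, $D=O(b)$ and $R=2b^2$. Run two copies:

- $\pi$, with $\nu=2b^2\eta$. Its zeros satisfy $|F|\le b^4\eta$.
- $\pi'$, with $\nu'=b^4\eta$. Its zeros satisfy $|F|\le\kappa/2$.

Set $\sigma(\tau)=0$ if $y=z$ or if $\pi(\tau)$ has ever been zero. Otherwise set $\sigma(\tau)=\pi(\tau)$. This gives (P2). To settle the rule, resolve the following conflicts until none remains:

1. $\sigma(x,y,x)=-1$, or a nonzero value of $\sigma$ on $S$ differs from the label.
2. $\sigma(x,y,z)=\sigma(x,z,y)\ne0$.
3. $\sigma(\tau)\pi'(\tau)=-1$.
4. $\sigma(\tau)\sigma(\tau')=-1$ for adjacent $\tau,\tau'$.
5. $\pi'(\tau)\pi'(\tau')=-1$, where $\tau'$ arises from $\tau$ by a replacement as in (P4).

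Conflict 1 is already a correction. In the other cases, query the first triplet. In conflicts 2 and 3, the answer refutes one of the two predictions.

In conflicts 4 and 5, the two gaps differ by at most $\nu$ and $\nu'$, respectively. If the answer differs from the prediction at $\tau$, then $\tau$ is a correction. If it agrees, then $\tau'$ is a correction.

Every query therefore yields a correction. The total number is $O(b^2h^{-p-2}\cdot b^2L)\le b^5h^{-p-2}$.

The absence of conflicts 1, 2 and 4 gives (P1) and (P3). In (P4), both gaps exceed $\kappa/2$ in absolute value. Hence $\sigma$ and $\pi'$ are nonzero on both triplets. The absence of conflicts 3 and 5 gives $\sigma(\tau)=\pi'(\tau)=\pi'(\tau')=\sigma(\tau')$. ∎

## Appendix D. Proof of the upper bound in Theorem 6

### D.1 Constructing the walks

Fix $x\in\mathcal G$ after the first settling. Say that $z$ *dominates* $y$ if $\sigma(x,y,z)\le0$. By (P1), every point dominates itself, and of any two points one dominates the other. In any subset of $\mathcal G$, some point therefore dominates at least half. Greedy selection gives $O(L)$ points that together dominate $\mathcal G$.

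Let $\Gamma_x$ travel from $x$ to each selected point and back, along shortest walks. If a selected $z$ dominates $y$, then $\sigma(x,y,x)\ge0\ge\sigma(x,y,z)$. By (P3), $\sigma(x,y,\cdot)$ vanishes somewhere on the walk from $x$ to $z$. By (P2), this zero survives the second settling. Step 2 of Algorithm 1 thus needs no queries.

### D.2 Correctness

From now on, $\sigma$ is the final rule. We prove by induction that, for all grid triplets,
$$\|y-z\|_\infty\le\lambda_j\ \text{ and }\ F(x,y,z)>7^j\kappa\quad\Longrightarrow\quad\sigma(x,y,z)=1.\tag{$H_j$}$$
Statement $(H_0)$ is vacuous, because $d$ is Lipschitz. Assume $(H_{j-1})$ and put $g=7^{j-1}\kappa$.

**Step 1: if $x\in\mathcal G_{r_j}$ and $F(x,y,z)>6g$, then $\sigma(x,y,z)=1$.**

Write $\phi=d(x,\cdot)$ and omit $x$ from $\sigma$. By (P2), the only alternative is $\sigma(y,z)=-1$. Suppose this holds. Two replacements by (P4) give $y_0,z_0\in\Gamma_x$ with
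$$\sigma(y_0,z_0)=-1,\qquad\phi(y_0)-\phi(z_0)>5g.$$

Follow $\Gamma_x$ from $y_0$ to $z_0$, backwards if necessary. Let $y_1$ be the last point on this stretch with $\sigma(y_0,y_1)=0$. It exists because $\sigma(y_0,y_0)=0$. By (P3),
$$\sigma(y_0,v)=-1\quad\text{for every }v\text{ after }y_1.\tag{2}$$
By (P4), $\sigma(y_1,z_0)=-1$. Let $z_1$ be the first point after $y_1$ with $\sigma(z_1,z_0)=0$. By (P3),
$$\sigma(v,z_0)=-1\quad\text{for every }v\text{ from }y_1\text{ up to, but excluding, }z_1.\tag{3}$$
By (P2) and (P4), $\phi(y_1)-\phi(z_1)>4g$ and $\sigma(y_1,z_1)=-1$.

Consider the points $v$ between $y_1$ and $z_1$.

- If $v$ is within $b^{j-1}$ steps of $y_1$, then $\phi(v)\ge\phi(y_1)-g$. Otherwise $(H_{j-1})$ gives $\sigma(y_1,v)=1$, and (P4) gives $\sigma(y_0,v)=1$, contradicting (2).
- If $v$ is within $b^{j-1}$ steps of $z_1$, then $\phi(v)\le\phi(z_1)+g$. Otherwise $\sigma(v,z_1)=1$, and hence $\sigma(v,z_0)=1$, contradicting (3).

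In particular, $y_1$ and $z_1$ are more than $b^{j-1}$ steps apart. Each of these two end stretches therefore contains a marked point. Call them $y_2$ and $z_2$.

Move $y_1$ to $y_2$, and then $z_1$ to $z_2$, along the walk. The gap stays above $2g$. By (P2) and (P3), $\sigma(y_2,z_2)=-1$. But this triplet belongs to $S$ and has label $+1$, contradicting (P1).

**Step 2: moving the anchor.**

Let $(x,y,z)$ satisfy the hypothesis of $(H_j)$. Let $X'$ be a cube of side $r_j$ that contains $x$ and has its vertices in $\mathcal G_{r_j}$. Note that $\mathcal G_{r_j}\subset\mathcal G$.

The function $G=F(\cdot,y,z)$ is within $C\eta$ of an affine function on $X'$. For $s\le2$, this follows from $r_j^s\le\eta$. For $s>2$, write
$$G(x')=\int_0^1\big\langle\nabla_yd(x',z+t(y-z)),\,y-z\big\rangle\,dt .$$
Thus $G$ has $C^\alpha$ norm $O(\lambda_j)$, and its affine Taylor error is $O(\lambda_jr_j^\alpha)=O(\eta)$.

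Move $x$ to a vertex of $X'$, one coordinate at a time, without decreasing the affine function. Along this walk, $G>7g-2C\eta\ge6g$. Step 1 gives $\sigma=1$ at the vertex. By (P2) and (P3), $\sigma(x,y,z)=1$. This proves $(H_j)$.

Since $\lambda_J=1$ and $7^J=O(1)$, statement $(H_J)$ and (P1) show that the rounded rule is reliable whenever $F>C\kappa$.

### D.3 Number of queries

Theorems 4 and 5 cost $O(b^5\eta^{-2p/s})$ queries. At level $j$, each anchor has $O(L/\lambda_{j-1})$ marked points. Sorting therefore costs $O(L^2r_j^{-p}/\lambda_{j-1})$.

If $s\le2$, then $p\ge s$, and
$$r_j^{-p}/\lambda_{j-1}=O(\eta^{-p/s-1})=O(\eta^{-2p/s}).$$
If $s>2$, then $p\ge\alpha$, and
$$r_j^{-p}/\lambda_{j-1}=O\big(b\,\eta^{-p/\alpha}\lambda_j^{p/\alpha-1}\big)=O(b\,\eta^{-p/\alpha}).$$
For $2<s\le3$ we have $p/\alpha=p/(s-1)\le2p/s$. For $s\ge3$ we have $p/\alpha=p/2\le\gamma$.

The total is $O(b^5\eta^{-\gamma})$. Choose the largest $\eta$ with $b^7\eta\le\omega$. Lemma 3 then gives an $\omega$-additive approximation with $O(\omega^{-(\gamma+5\delta)/(1-7\delta)})$ queries. Taking $\delta$ small proves the theorem. ∎

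## Appendix E. Proof of the upper bound in Theorem 7

We may assume $2<s\le4$, since a smoother distance is a bounded multiple of a member of $\mathcal M_4$. Define the *size* of a triplet by
$$|\tau|=\max(\|y-x\|_\infty,\|z-x\|_\infty).$$
If $d(x,y)>(1+\omega/3)d(x,z)$, then $F(\tau)\ge\mu\omega|\tau|^2/4$. Choose the largest $\eta$ with $b^7\eta\le\omega$. By Lemma 3, it suffices to find a rule that is reliable whenever $F(\tau)>C\kappa|\tau|^2$.

Every diagonal point minimizes $d$. Hence $\nabla d(x,x)=0$ and $\nabla_y^2d(x,x)\succeq2\mu I$, first for interior $x$ and then, by continuity, for all $x$. The Hessian is Hölder continuous. So there is a constant $\rho_0$, a power of $1/2$, such that $d(x,\cdot)$ is convex within $\ell_\infty$ distance $\rho_0$ of $x$. In that region,
$$\text{moving }z\text{ straight toward }x\text{ does not decrease }F(x,y,z).\tag{4}$$

Let $\rho_1$ be the smallest power of $1/2$ that is at least $\eta^{1/(s-2)}$. For $\rho$ a power of $1/2$, consider the $O(\rho^{-p})$ cubes $Q\subset\mathcal X$ of side $\rho$ with corners in $\mathcal G_{\rho/2}$. Each triplet of size at most $\rho/4$ lies in one of them.

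**Case 1: $|\tau|>\rho_0/4$.** Use the rule of Appendix D. It costs $O(b^5\eta^{-2p/s})$ queries, and $2p/s\le\gamma'$.

**Case 2: $\rho/8<|\tau|\le\rho/4$, with $\rho_1\le\rho\le\rho_0$.** For each cube $Q=a+\rho\mathcal X$, put
$$d_Q(x,y)=\rho^{-2}d(a+\rho x,a+\rho y).$$
Because $d$ and $\nabla d$ vanish on the diagonal, $d_Q$ has bounded derivatives through order $k$. Those of order $k$ have Hölder constant at most $\rho^{s-2}$. So $d_Q$ is $h$-regular with $1/h=\lceil(\rho^{s-2}/\eta)^{1/s}\rceil$.

Apply Theorems 4 and 5 to $d_Q$. Given a grid triplet with rescaled gap above $2\kappa$, walk from $z$ to $x$ within $O(\eta)$ of the segment joining them. By (4), the gap stays above $\kappa$. By (P1)–(P3), $\sigma(x,y,z)=\sigma(x,y,x)=1$. After rounding and rescaling, the rule is reliable as required.

The cost at scale $\rho$ is
$$O\big(b^5\rho^{-p}(\rho^{s-2}/\eta)^{2p/s}\big)=O\big(b^5\rho^{p(s-4)/s}\eta^{-2p/s}\big)=O(b^5\eta^{-\gamma'}),$$
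because $s\le4$ and $\rho\ge\eta^{1/(s-2)}$. There are $O(L)$ scales and $\eta^{-O(1)}$ runs, so the total failure probability tends to zero.

**Case 3: $0<|\tau|\le\rho_1/8$.** Fix a cube $Q$ of side $\rho_1$, with center $a$. Let $P$ be the degree-$k$ Taylor polynomial of $d$ at $(a,a)$.

In the variables $(x,y-x)$, every monomial of $P$ has degree at least two in $y-x$, since $d$ and $\nabla d$ vanish on the whole diagonal. The second derivatives of $d-P$ are $O(\rho_1^{s-2})=O(\eta)$ on $Q^2$. Therefore
$$|d(x,y)-P(x,y)|\le C\eta\|y-x\|^2\qquad(x,y\in Q).$$
Lemma 9 consequently applies to $\tilde F(\tau)=F(\tau)/|\tau|^2$, on all triplets of positive size in $Q^3$, with $D,R=O(1)$ and $\nu=b\eta$.

Call $(x,y,z)$ and $(x,y,z')$ adjacent here if $\|z-z'\|\le\eta\|y-x\|_\infty$. Their values of $\tilde F$ differ by $O(\eta)$, because $\|\nabla_zd(x,z)\|\le C\|z-x\|$. Resolve conflicts 1, 2 and 4 of Appendix C.2 for this single predictor. This takes $O(L)$ queries.

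Suppose $\tilde F(\tau)>\kappa$. Then $y\ne x$, so $z$ can be moved straight to $x$ in finitely many adjacent steps. The size does not increase and, by (4), the gap does not decrease. The prediction is therefore nonzero and constant along the way, and it equals $1$ at the end. By the absence of conflict 2, the rule is reliable on $\tau$. This case costs $O(L\rho_1^{-p})=O(L\eta^{-\gamma'})$ queries.

The three cases use $O(b^6\eta^{-\gamma'})$ queries in total. Taking $\delta$ small proves the theorem. ∎

## Appendix F. Proof of the upper bound in Theorem 8

We use the polynomial case of the quantitative Sard theorem.

**Theorem 10** (Yomdin, 1983; Yomdin and Comte, 2004, Chapter 7). *Let $\Phi:\mathbb R^{n}\to\mathbb R^{n'}$ be a polynomial map of degree at most $k$. Suppose that, throughout $[0,1]^n$, the $i$-th largest singular value of $D\Phi$ is at most $\Lambda_i$. Then $\Phi([0,1]^n)$ can be covered by*
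$$C(n,n',k)\sum_{i=0}^{\min(n,n')}\Lambda_1\cdots\Lambda_i\,\epsilon^{-i}$$
*balls of radius $\epsilon$, for every $\epsilon>0$.*

Choose the largest $\eta$ with $\kappa\le\omega^2$, and apply Theorems 4 and 5. For small $\delta$, this costs $O(\omega^{-4p/s-1})$ queries.

Let $V$ be the set of $f\in\mathcal M_s^{\rm sym}$ satisfying $|f(x,y)-f(x,z)|\le\omega^2$ whenever $\sigma(x,y,z)=0$. The learner knows $V$, and $d\in V$ by (P2).

**Claim.** *For every $(x,y)\in\mathcal X^2$ and every two-dimensional subspace $\Pi\subset\mathbb R^p$, there is a unit vector $v\in\Pi$ such that $|\langle\nabla_yf(x,y),v\rangle|\le C\omega$ for all $f\in V$.*

Since $s\ge2$, gradients are Lipschitz. We may therefore move $y$ by $O(\omega)$ so that the ball of radius $\omega$ about it lies in $\mathcal X$.

Rotate $v$ through half a turn in $\Pi$. The triplet $(x,y+\omega v,y-\omega v)$ traces a curve that exchanges its last two entries. Follow this curve within $O(\eta)$ by a walk of grid triplets that also exchanges them. By (P1) and (P3), $\sigma$ vanishes somewhere on the walk.

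For the corresponding $v$, every $f\in V$ satisfies
$$|f(x,y+\omega v)-f(x,y-\omega v)|\le\omega^2+C\eta .$$
Taylor's theorem, after division by $2\omega$, proves the claim. As each $f\in V$ is symmetric, the same statement holds for $\nabla_x$.

Now use cells of side $h=1/\lceil\omega^{-1/s}\rceil$. Fix two cells and rescale their product to $[0,1]^{2p}$. In these coordinates, each $f\in V$ has a degree-$k$ Taylor polynomial $P_f$ with bounded coefficients. It approximates both $f$ and its gradient within $O(\omega)$.

Choose a basis $P_{f_1},\dots,P_{f_n}$ of the span of $\{P_f:f\in V\}$ whose absolute determinant is at least half the supremum over such bases. Here $n\le m$. By Cramer's rule, each $P_f$ is a combination of these polynomials with coefficients in $[-2,2]$. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). Put $\Phi=(P_{f_1},\dots,P_{f_n})$, or $\Phi=0$ if the span is trivial.

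By the claim and the min–max characterization of singular values, both $D_x\Phi$ and $D_y\Phi$ are within $O(\omega)$ of matrices of rank at most one. Hence the first two singular values of $D\Phi$ are $O(1)$, and all the others are $O(\omega)$. Theorem 10 covers the image of $\Phi$ by $O(\omega^{-2})$ balls of radius $\omega$.

Since $d\in V$, the preimages of these balls divide the product of the two cells into $O(\omega^{-2})$ known classes, on each of which $d$ varies by $O(\omega)$.

Assign each point of $\mathcal X$ to one cell. The *type* of $(x,y,z)$ consists of its three cells and the classes of $(x,y)$ and $(x,z)$. There are $O(\omega^{-4-3p/s})$ types, and the gap varies by $O(\omega)$ within each.

Query one triplet of each nonempty type, and use its label for the whole type. This rule is reliable whenever $F>C\omega$. Lemma 3, after rescaling $\omega$ by a constant, gives the approximation. The total number of queries is
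$$O\big(\omega^{-1-4p/s}+\omega^{-4-3p/s}\big)=O\big(\omega^{-4-4p/s}\big).\qquad∎$$
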